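\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\Orth}{O}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Orbit recovery under Wilson statistics]{Orbit recovery from the non-uniform first moment, and cryo-EM from two moments, under Wilson statistics}
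\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of a molecule, up to rotation and reflection, from noisy copies rotated according to an unknown distribution on $\SO(3)$. For generic band-limited signals, the sample complexity at noise level $\sigma$ is $\sigma^4$ under generic distributions and $\sigma^6$ under the uniform one. We show that both exponents drop by two if the molecule is not band-limited and follows Wilson statistics, a standard Gaussian model of molecular densities. The atom profile is assumed known, and the molecular envelope is unknown and generic. If the Fourier coefficients of the distribution are invertible, then the average of the unaligned observations determines both the molecule and the distribution, and $\omega(\sigma^2)$ observations suffice. In cryo-electron microscopy, where the molecule is also projected, two moments determine it for every unknown viewing density of class $C^8$, including the uniform one, and $\omega(\sigma^4)$ images suffice. These exponents are optimal for uncorrelated fluctuations whose variance is bounded below on a spherical shell. In the unprojected model, for polynomially decaying form factors and under a generic rank condition, we recover any fixed number of bands by a sequence of linear systems, at an explicit rate.
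\end{abstract}

\maketitle

\section{Introduction}

We consider the estimation of a function $x$ on $\R^3$ from $n$ observations
\begin{equation}\label{eq:samples}
y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
or from their projected counterparts
\begin{equation}\label{eq:cryo}
y_i=P(g_i\cdot x)+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The rotations $g_i$ are hidden, independent draws from an unknown distribution $\rho$ on $\SO(3)$. The operator $P$ integrates along the third axis, and the $\varepsilon_i$ are independent Gaussian white noises of variance $\sigma^2$. We ask how fast $n$ must grow with $\sigma$ for the $\Orth(3)$-orbit of $x$ to be recoverable.

\vspace{5pt}\textbf{Motivation.}
Model~\eqref{eq:samples} idealizes subtomogram averaging in cryo-electron tomography, and~\eqref{eq:cryo} is the basic model of single-particle cryo-electron microscopy (cryo-EM). When the noise is too strong for individual particles to be aligned, the rotations must be averaged out. The number of particles then needed measures the statistical price of not knowing the orientations.

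\vspace{5pt}\textbf{The method of moments and sample complexity.}
For a signal in a fixed finite-dimensional space, the sample complexity is $\sigma^{2d}$, where $d$ is the number of moments needed to identify the orbit~\cite{APS,BBKNPW}. For generic band-limited signals with enough radial shells and uniform rotations, $d=3$ in~\eqref{eq:samples}~\cite{BEKK} and in~\eqref{eq:cryo}~\cite{BBEKKS}. The second moment leaves one orthogonal matrix undetermined in each band, as Kam observed~\cite{Kam}.

Non-uniformity lowers the order. This was discovered for cyclic shifts in~\cite{ABLPSS}. Bendory, Edidin, Katz, Kreymer and Sharon~\cite{BEKKS}, whose paper is our starting point, proved that two moments suffice in~\eqref{eq:samples} when the Fourier coefficients of $\rho$ are invertible. They asked whether the second moment also suffices in cryo-EM. They also noted that recovery from the first moment is linear once $\rho$ is known, but that no direct method for estimating $\rho$ is available.

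For cryo-EM, two moments are known to suffice in the following cases: a known distribution that is also non-uniform in-plane~\cite{SKKLS}; two datasets, one of them uniform~\cite{KMSX}; and sparse signals under uniform rotations~\cite{BKKMS,BE}. For a single dataset with an unknown distribution,~\cite{SKKLS} verifies finiteness of the solution set computationally, for a range of band limits.

\vspace{5pt}\textbf{Contribution.}
We remove the band limit and let $x$ follow Wilson statistics~\cite{Wilson,Singer,GS}. That is, $x$ is a known atom profile convolved with a compactly supported Gaussian field, whose fine fluctuations at distinct points are uncorrelated. The mean of the field is unknown, and so is its local variance, which we call the envelope. The envelope is required to satisfy an explicit generic condition (Definition~\ref{def:sep}). No sparsity is assumed. We prove the following.
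\begin{enumerate}
\item In~\eqref{eq:samples}, if the Fourier coefficients of $\rho$ are invertible, the \emph{first} moment determines $x$ and $\rho$ up to $\Orth(3)$. Then $n=\omega(\sigma^2)$ observations suffice, which is the order needed when the rotations are known. For any other $\rho$, $n=\omega(\sigma^4)$ suffices (Theorem~\ref{thm:main}).
\item In~\eqref{eq:cryo}, two moments determine $x$ up to $\Orth(3)$ for \emph{every} unknown viewing density of class $C^8$, and $n=\omega(\sigma^4)$ images suffice (Theorem~\ref{thm:cryo}). The density may be uniform, and it may vanish on an open set. This answers the identifiability question of~\cite{BEKKS} for this class of molecules. The estimator is not claimed to be computationally efficient.
\item These exponents are optimal when the fluctuations are exactly uncorrelated and the envelope is bounded below on a spherical shell (Theorem~\ref{thm:lower}).
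\item If the form factor decays like $|k|^{-s}$ and a generic rank condition holds, a frequency-marching algorithm recovers any fixed number of bands in case (1) from the sample mean, with error of order $(\sigma^2/n)^{1/(4s)}$. Under additional positivity assumptions and for uncorrelated fluctuations, no estimator does better when $n\le\sigma^4$ (Theorems~\ref{thm:rate} and~\ref{thm:ratelower}).
\end{enumerate}

\begin{table}[h]
\centering
\caption{Sample complexity. The last column holds under the assumptions of Corollary~\ref{cor:sample}.}
\label{tab:main}
\begin{tabular}{lcc}
\toprule
Setting & Generic band-limited & Wilson statistics\\
\midrule
\eqref{eq:samples}, invertible Fourier coefficients & $\sigma^4$ \cite{BEKKS} & $\sigma^2$\\
\eqref{eq:samples}, any other $\rho$ & $\sigma^6$ if uniform \cite{BEKK} & $\sigma^4$\\
\eqref{eq:cryo}, any $C^8$ viewing density & $\sigma^6$ if uniform \cite{BBEKKS} & $\sigma^4$\\
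\bottomrule
\end{tabular}
\end{table}

The proofs build on a feature of the moment formulas in~\cite{BEKKS}: the same unknown matrix acts on every radial shell. A molecule has infinitely many shells, and we treat them as samples. Their empirical covariance is the second moment of a point mass on the sphere, whose position is distributed according to the envelope. The first moment therefore contains a non-uniform second moment, in which the non-uniformity comes from the shape of the molecule.

Several ingredients are borrowed. Identifying a mixing matrix from varying source variances is the principle of blind separation of nonstationary sources~\cite{PC}. Our shell covariance is a radial form of the Fourier volatility estimator~\cite{MM}, and rates of the above type are familiar from noisy observations of rough processes~\cite{GH}. The cryo-EM proof ends with a common-lines argument~\cite{vH}.

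\vspace{5pt}\textbf{Paper organization.}
Section~\ref{sec:background} defines the models and expresses the moments in terms of shells. Section~\ref{sec:main} states and proves the identifiability and sample complexity results. Section~\ref{sec:alg} presents the algorithm and its error analysis. Section~\ref{sec:outlook} describes what remains open.

\section{Background}\label{sec:background}

\subsection{Harmonic analysis on the sphere}
We write $\B$ for the closed unit ball, $du$ for the uniform probability measure on $S^2$, $\iota=\sqrt{-1}$, and $W^a$ for the $L^2$ Sobolev space of order $a$. The pairing $\ip{\cdot}{\cdot}$ is bilinear.

Let $H_\ell$ be the space of real spherical harmonics of degree $\ell$. Let $Y_\ell\colon S^2\to\R^{2\ell+1}$ list an orthonormal basis, with $Y_0=1$ and $Y_1(u)=\sqrt3\,u$. Then $Y_\ell(gu)=D^\ell(g)Y_\ell(u)$ for $g\in\Orth(3)$, with $D^\ell(g)$ orthogonal. The coefficients $F[\ell]=\int FY_\ell\,du$ of a function satisfy $(g\cdot F)[\ell]=D^\ell(g)F[\ell]$. Hence the averaging operator $TF=\int g\cdot F\,d\rho(g)$ acts on band $\ell$ by
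\[
T_\ell=\int D^\ell(g)\,d\rho(g).
\]
This is the matrix $\hat\rho(H_\ell)^*$ of~\cite{BEKKS}. For a function $x$ on $\R^3$, we denote its component in band $\ell$ by $x_{[\ell]}$, and put $x_{\le L}=\sum_{\ell\le L}x_{[\ell]}$.

\subsubsection{Great circles}
Let $\lambda_e$ be the uniform probability measure on the great circle orthogonal to $e\in S^2$, and let $u\wedge v=u\times v/|u\times v|$. We have
\begin{equation}\label{eq:circles}
\iint F(u,v)\,du\,dv=\frac\pi2\iiint F(u,v)\,|u\times v|\,d\lambda_e(u)\,d\lambda_e(v)\,de,
\end{equation}
because both measures are rotation invariant and give the same law to the angle between $u$ and $v$.

Let $q$ be an even continuous probability density on $S^2$. Let $\Omega$ be the union of the great circles orthogonal to points of $\{q>0\}$. The measure $\int q(e)\lambda_e\,de$ has the continuous density $u\mapsto\int q\,d\lambda_u$, which is positive exactly on $\Omega$. In particular, $\Omega$ is open.

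Fix a countable set $\mathcal B\subset C_c^\infty(-1,1)$ that is dense in $C_0(-1,1)$. For $\beta\in\mathcal B$, define
\[
b_\beta(u,v)=\beta(u\cdot v)\,q(u\wedge v),\qquad B_\beta F(u)=\int b_\beta(u,v)F(v)\,dv .
\]
The kernel $b_\beta$ is symmetric, is as smooth as $q$, and vanishes outside $\Omega\times\Omega$.

\begin{lemma}\label{lem:inj}
If $F\in L^2(S^2)$ is real and $\ip{F}{B_\beta F}=0$ for all $\beta\in\mathcal B$, then $F=0$ almost everywhere on $\Omega$.
\end{lemma}

\begin{proof}
Let $R_{e,\varphi}$ be the rotation by $\varphi$ about $e$. The function
\[
a(\varphi)=\iint q(e)F(u)F(R_{e,\varphi}u)\,d\lambda_e(u)\,de
\]
is even, and it is continuous by dominated convergence. By~\eqref{eq:circles}, $\int_0^\pi\beta(\cos\varphi)\sin\varphi\,a(\varphi)\,d\varphi=0$ for all $\beta\in\mathcal B$. Thus $a\equiv0$, and $a(0)=0$ is the claim.
\end{proof}

\subsection{Signal and distribution models}\label{sec:model}
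The atom profile is a known real radial function $\psi\in L^1\cap L^2(\R^3)$ with $\int\psi\ne0$. Its Fourier transform $f(|k|)$ is the form factor. The signal is
\[
x=\psi*\nu,
\]
where $\nu$ is a real Gaussian generalized function supported in $\B$, with
\begin{equation}\label{eq:wilson}
\E\ip{\nu}{\phi}=\int_\B\mu\phi,\qquad
\Cov(\ip\nu\phi,\ip\nu{\tilde\phi})=\int_\B w\,\phi\tilde\phi+\iint_{\B\times\B}\gamma(z,\tilde z)\phi(z)\tilde\phi(\tilde z).
\end{equation}
Here $\mu\in L^2(\B)$ is the mean, with $\int\mu\neq0$. The bounded function $w\ge0$ is the \emph{envelope}, and $\gamma\in L^2(\B\times\B)$ is a pair correlation. All three are unknown. The Wilson prior of Gilles and Singer~\cite{GS}, for a bounded shape function supported in $\B$, is the case $\mu=w$, $\gamma=-w\otimes w/\int w$. Since $\E|\hat\nu(k)|^2$ is bounded in $k$, we have $\E\|\nu\|_{W^{-2}}^2<\infty$ and $\E\|x\|_{L^2}^2<\infty$.

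\begin{definition}\label{def:sep}
An envelope $w$ is \emph{separating} if, for $u$ outside a null subset of $S^2$, the ray profiles $r\mapsto w(ru)$ are nonzero and pairwise non-proportional in $L^\infty(0,1)$.
\end{definition}

An example is $w(z)=4+z_1+|z|z_2+|z|^2z_3$. The condition is generic. Indeed, fix six distinct radii $r_0,\dots,r_5$ in $(0,1)$. By Whitney's theorem, $u\mapsto(w(r_au)/w(r_0u))_{a=1}^5$ is an embedding for an open dense set of positive $w\in C^1(\B)$, and each such $w$ is separating.

In~\eqref{eq:samples}, $\rho$ is any probability measure. In~\eqref{eq:cryo}, the \emph{viewing density} $q$ is the density of $\pm g^{-1}e_3$, where $g\sim\rho$ and the sign is uniformly random. Nothing is assumed about the in-plane angle. The projection $P(g\cdot x)$ is defined by the Fourier slice theorem.

Throughout, $\sigma\ge1$, and $\nu$, the rotations and the noise are independent. Unless stated otherwise, estimators know only $\psi$ and $\sigma$. An estimator $\hat x$ is \emph{consistent} along a sequence of pairs $(n,\sigma)$ if
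\[
\dist(\hat x,x):=\min_{A\in\Orth(3)}\|\hat x-A\cdot x\|_{L^2}\longrightarrow0\quad\text{in probability}.
\]

\subsection{Shells and their covariance}
For a smooth function $h$ on $\R$, define the \emph{shell}
\[
S_h(u)=\ip{\nu}{z\mapsto h(u\cdot z)},\qquad u\in S^2.
\]
For $h(t)=e^{-\iota\kappa t}$, this is the restriction of $\hat\nu$ to the sphere of radius $\kappa$. The shells of the monomials $t^m$ are polynomials in $u$, and together they determine $\nu$. Rotating $\nu$ rotates each shell, and
\[
\ip{S_h}{Y}=\ip{\nu}{\Phi_{h,Y}},\qquad\text{where}\quad\Phi_{h,Y}(z)=\int h(u\cdot z)Y(u)\,du.
\]

Fix windows $\chi_1,\chi_2,\ldots\in C_c^\infty(0,1)$ with values in $[0,1]$, whose squares are linearly independent and span a dense subspace of $L^1(0,1)$. Put
\[
\zeta_{ij}(t)=\chi_i(t)e^{2\pi\iota jt},\qquad h_{ij}=\frac1{\sqrt\pi}\frac{d\zeta_{ij}}{dt},\qquad Z_{ij}=S_{h_{ij}},\qquad w_i(u)=\int_0^1\chi_i(r)^2w(ru)\,dr .
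\]
Let $\mathcal H$ be the countable set consisting of the monomials and the real and imaginary parts of the $h_{ij}$. The empirical covariance of the shells is
\[
\Gamma_{i,N}=\frac1N\sum_{j=1}^NZ_{ij}\otimes\overline{Z_{ij}}.
\]
We compare it with the measure $\Gamma_i$ on the diagonal of $S^2\times S^2$ given by $\ip{\Gamma_i}{F}=\int F(u,u)w_i(u)\,du$. Both lie in the Hilbert tensor product $\mathcal W=W^{-4}(S^2)\otimes W^{-4}(S^2)$.

\begin{definition}
A real generalized function $\nu$ supported in $\B$ \emph{has envelope} $w$ if $\Gamma_{i,m^2}\to\Gamma_i$ in $\mathcal W$ as $m\to\infty$, for every $i$.
\end{definition}

This is a deterministic property of $\nu$. The next lemma shows that it is typical.

\begin{lemma}\label{lem:cov}
Under~\eqref{eq:wilson}, $\E\|\Gamma_{i,N}-\Gamma_i\|_{\mathcal W}^2\le C/N$, where $C$ depends only on $i$ and on bounds for $\|\mu\|_2$, $\|w\|_\infty$ and $\|\gamma\|_2$. Consequently, $\nu$ has envelope $w$ almost surely.
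\end{lemma}

\begin{proof}
Let $Y\in H_\ell$ and $\tilde Y\in H_{\ell'}$ have unit norm, and let $p_\ell$ be the Legendre polynomial. The Funk--Hecke formula states that $\Phi_{h,Y}(rv)=\frac12Y(v)\int_{-1}^1h(rt)p_\ell(t)\,dt$. Integrating by parts gives
\begin{equation}\label{eq:FH}
\Phi_{h_{ij},Y}(rv)=\frac{Y(v)}{\sqrt{4\pi}\,r}\,(\zeta_{ij}-V_\ell\zeta_{ij})(r),\qquad V_\ell\zeta(r)=\frac1r\int_0^r\zeta(t)\,p_\ell'(t/r)\,dt .
\end{equation}
We have $|p'_\ell|\le\ell^2$, and $\chi_i$ vanishes near $0$. So the operator $\phi\mapsto V_\ell(\chi_i\phi)$ on $L^2(0,1)$ has a kernel bounded by $C\ell^2$. Since the exponentials are orthonormal,
\begin{equation}\label{eq:bessel}
\sum_j\|V_\ell\zeta_{ij}\|_{L^2(0,1)}^2\le C\ell^4,\qquad
\Big\|\sum_ja_j\Phi_{h_{ij},Y}\Big\|_{L^2(\B)}\le C(1+\ell)^2\|a\|_2 .
\end{equation}

Put $\Lambda=(1+\ell)^2(1+\ell')^2$ and $X=\ip{\Gamma_{i,N}}{Y\otimes\tilde Y}$. By~\eqref{eq:wilson}, $\E X$ is a sum of three terms, which we bound using~\eqref{eq:bessel}.
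\begin{itemize}
\item The term from $\mu$ is $O(\Lambda/N)$.
\item The term from $\gamma$ is $1/N$ times the trace of an $N\times N$ matrix of Frobenius norm $O(\Lambda)$. It is therefore $O(\Lambda/\sqrt N)$.
\item In the term from $w$, the product $\zeta_{ij}\overline{\zeta_{ij}}=\chi_i^2$ contributes exactly $\int Y\tilde Yw_i\,du$. The products involving $V_\ell$ or $V_{\ell'}$ contribute $O(\Lambda/\sqrt N)$, by the Cauchy--Schwarz inequality.
\end{itemize}
For a Gaussian vector $\xi$ with mean $a$ and covariance $\Sigma$, and a symmetric matrix $J$,
\begin{equation}\label{eq:var}
\Var(\xi^\top J\xi)=2\Tr\big((J\Sigma)^2\big)+4a^\top J\Sigma Ja .
\end{equation}
Let $\xi\in\R^{4N}$ consist of the real and imaginary parts of $(1+\ell)^{-2}\ip{Z_{ij}}Y$ and $(1+\ell')^{-2}\ip{Z_{ij}}{\tilde Y}$. Then $\|a\|$ and $\|\Sigma\|$ are bounded by~\eqref{eq:bessel}, so $\Var X\le C\Lambda^2/N$.

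We conclude that $\E|\ip{\Gamma_{i,N}-\Gamma_i}{Y\otimes\tilde Y}|^2\le C\Lambda^2/N$. The first claim follows because $\sum_\ell(2\ell+1)(1+\ell)^{4-8}<\infty$. The second follows by summing over $N=m^2$.
\end{proof}

Put $w_*=\sum_i2^{-i}w_i$, and $m_i=w_i/w_*\le2^i$ where $w_*>0$. If $w$ is separating, then $w_*>0$ almost everywhere. We also write $m_i$ for the operator of multiplication by $m_i$. From here on, a prime marks objects built from a second set of parameters.

\begin{lemma}\label{lem:spatial}
Let $w$ be separating, let $w'$ be any envelope, and let $\Omega,\Omega'\subset S^2$ be open. Suppose that $U\colon L^2(\Omega,w_*du)\to L^2(\Omega',w'_*du)$ is unitary and $U^*m'_iU=m_i$ for all $i$. Then there is a measurable map $\tau\colon\Omega\to S^2$ such that, with $c=U^*1$,
\[
U^*F=c\cdot(F\circ\tau)\qquad\text{for all }F\in C(S^2).
\]
\end{lemma}

\begin{proof}
If $m_i(u)=m_i(v)$ for all $i$, then the ray profiles at $u$ and $v$ are proportional, because the $\chi_i^2$ have dense span. Hence $u\mapsto(m_i(u))_i$ is injective outside a null set. By the Lusin--Souslin theorem~\cite[Theorem 15.1]{Kechris}, an injective Borel map sends Borel sets to Borel sets. So the $m_i$ generate the Borel $\sigma$-algebra modulo null sets.

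A bounded operator that commutes with every $m_i$ therefore commutes with all of $L^\infty(\Omega)$, and is a multiplication operator. Apply this to $U^*u_aU$, where $u_1,u_2,u_3$ are the coordinate functions. We obtain real functions $\tau_a$ with $U^*u_aU=\tau_a$ and $\sum_a\tau_a^2=1$. This gives the formula for polynomials $F$, and uniform approximation gives it in general.
\end{proof}

\subsection{The moments in terms of shells}
Let $M_d(\rho,x)$ be the $d$-th moment, with respect to $g\sim\rho$, of the noiseless observation $g\cdot x$ or $P(g\cdot x)$. We test it against functions $\Psi$ with $\hat\Psi\in C_c^\infty$.

Let $\mathcal P_K$ be the class of models with $\|\mu\|_2,\|w\|_\infty,\|\gamma\|_2\le K$ and, in~\eqref{eq:cryo}, $\|q\|_{C^8}\le K$. A quantity is \emph{$d$-estimable} if it can be estimated from the first $d$ empirical moments with an error that tends to zero in probability as $\sigma^{2d}/n\to0$, uniformly on each $\mathcal P_K$.

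All quantities below are bounded in probability on each $\mathcal P_K$, so polynomials in estimable quantities are estimable. If estimable quantities $F_N$ converge in probability, uniformly on each $\mathcal P_K$, then their limit is estimable. To see this, let $N\to\infty$ so slowly that on $\mathcal P_N$ the error in $F_N$ exceeds $1/N$ with probability at most $1/N$.

\begin{lemma}\label{lem:moments}
Let $C_\beta(h,\tilde h)=\ip{S_h}{B_\beta S_{\tilde h}}$.
\begin{enumerate}
\item[(a)] In~\eqref{eq:samples}, the vector $T_\ell S_h[\ell]$ is determined by $M_1$ and is $1$-estimable.
\item[(b)] In~\eqref{eq:cryo}, the numbers $C_\beta(h,\tilde h)$ and $\ip\nu1$ are determined by $M_1,M_2$ and are $2$-estimable.
\item[(c)] Statement \textup{(b)} also holds in~\eqref{eq:samples}, for any $\rho$, if $B_\beta$ is defined with $q\equiv1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first write each quantity as a moment of $g\cdot\nu$ or $P(g\cdot\nu)$ against a known smooth function. This is clear for $\ip\nu1$. In (a), we have $T_\ell S_h[\ell]=\E_g\ip{g\cdot\nu}{\Phi_{h,Y_\ell}}$. In (c), $C_\beta(h,\tilde h)$ is a rotation-invariant quadratic form in $\nu$ with a smooth kernel.

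In (b), a unit vector $a$ in the image plane satisfies $\ip{P(g\cdot\nu)}{h(a\cdot z)}=S_h(g^{-1}a)$. If $a$ is uniform, then $g^{-1}a$ has law $\lambda_e$ with $e=g^{-1}e_3$. By~\eqref{eq:circles}, $C_\beta(h,\tilde h)$ is the pairing of $\E_g\,P(g\cdot\nu)^{\otimes2}$ with
\[
(z,\tilde z)\mapsto\frac\pi2\iint\beta(a\cdot\tilde a)\,|a\times\tilde a|\,h(a\cdot z)\,\tilde h(\tilde a\cdot\tilde z)\,d\lambda_{e_3}(a)\,d\lambda_{e_3}(\tilde a).
\]

Next, the functions $\psi*\Psi$ are dense in $C^\infty(\R^3)$. Indeed, a compactly supported generalized function that annihilates them has an entire Fourier transform vanishing near the origin, so it is zero. The same holds for $(P\psi)*\Psi$ on $\R^2$, and for sums of tensor products.

Since $\E\|\nu\|^2_{W^{-2}}$ is bounded on $\mathcal P_K$, it suffices to treat these test functions, which give the entries of $M_1$ and $M_2$. The entries are estimated without bias by the sample averages of $\ip y\Psi$ and of $\ip y\Psi\ip y{\tilde\Psi}-\sigma^2\ip\Psi{\tilde\Psi}$. Given $\nu$, the variances are at most $C(1+\|\nu\|^4_{W^{-2}})\sigma^{2d}/n$, with $d=1$ and $d=2$ respectively.
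\end{proof}

We will pass from identifiability to estimation by compactness. Fix a weight $\varpi(k)\ge1$ that tends to infinity with $|k|$ and satisfies $\int\varpi f^2\,dk<\infty$. Let $\Theta_K$ be the set of triples $\theta=(\nu,w,T)$, or $\theta=(\nu,w,q)$, such that:
\begin{itemize}
\item $\nu$ is real, is supported in $\B$, and $\int|\hat\nu|^2\big((1+|k|)^{-4}+\varpi f^2\big)\,dk\le K$;
\item $0\le w\le K$;
\item $T=(T_\ell)$ is a sequence of matrices of norm at most one with $T_0=1$, or $q$ is an even $K$-Lipschitz probability density.
\end{itemize}
No relation between $\nu$ and $w$ is imposed. We use the weak topology for $\nu$, the weak-$*$ topology for $w$, and the product or uniform topology for the last entry. Then $\Theta_K$ is compact and metrizable. The map $\theta\mapsto\psi*\nu\in L^2$ is continuous on $\Theta_K$, because $\hat\nu$ converges locally uniformly and $\varpi$ controls the tails. Almost surely, the true triple lies in $\Theta=\bigcup_K\Theta_K$.

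\begin{lemma}\label{lem:estimator}
Let $F=(F_1,F_2,\ldots)$ be $d$-estimable functions of $\theta$ that are continuous on each $\Theta_K$. There is an estimator that is consistent, as $\sigma^{2d}/n\to0$, in every model with the following property: almost surely, each $\theta'\in\Theta$ with $F(\theta')=F(\theta)$ satisfies $\dist(x',x)=0$.
\end{lemma}

\begin{proof}
Let $\Delta(F,F')=\sum_a2^{-a}\min(1,|F_a-F'_a|)$. Let $r_K(t)$ be the supremum of $\E\Delta(\hat F,F(\theta))$ over $\mathcal P_K$ and over $\sigma^{2d}/n\le t$. Each $r_K$ tends to zero with $t$. A diagonal argument gives a positive function $r(t)\to0$ with $r_K(t)/r(t)\to0$ for every $K$.

Set $t=\sigma^{2d}/n$. Take the least $K$ for which some $\hat\theta$, in a fixed countable dense subset of $\Theta_K$, satisfies $\Delta(\hat F,F(\hat\theta))<r(t)$. Output the signal of the first such $\hat\theta$, or zero if there is none.

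Let $K_0$ be the least index with $\theta\in\Theta_{K_0}$. With probability tending to one, $\hat\theta\in\Theta_{K_0}$ and $\Delta(F(\hat\theta),F(\theta))<2r(t)$. By compactness and the hypothesis, the supremum of $\dist(\hat x,x)$ over all such $\hat\theta$ tends to zero almost surely.
\end{proof}

\section{Main results}\label{sec:main}

We state one theorem for each observation model, followed by the matching lower bounds. The proofs occupy Sections~\ref{sec:proof1}--\ref{sec:proof3}.

\subsection{Statements}
In the first two theorems, part (a) is deterministic, with $x=\psi*\nu$ and $x'=\psi*\nu'$. By Lemma~\ref{lem:cov}, it applies to almost every molecule, simultaneously for all admissible distributions $\rho$.

\begin{theorem}\label{thm:main}
Consider model~\eqref{eq:samples}, with a separating envelope $w$.
\begin{enumerate}
\item[(a)] Suppose that every $T_\ell$ is invertible, that $\nu$ has envelope $w$, and that $\nu'$ has some envelope. If $M_1(\rho',x')=M_1(\rho,x)$, then there is $A\in\Orth(3)$ such that $x'=A\cdot x$ and $T'_\ell=T_\ell D^\ell(A)^{-1}$ for all $\ell$.
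\item[(b)] There is an estimator, depending on the data only through the sample mean, that is consistent under~\eqref{eq:wilson} whenever every $T_\ell$ is invertible and $n/\sigma^2\to\infty$.
\item[(c)] There is an estimator that is consistent under~\eqref{eq:wilson} for every $\rho$, whenever $n/\sigma^4\to\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:cryo}
Consider model~\eqref{eq:cryo}, with a separating envelope $w$ and a viewing density $q\in C^8(S^2)$.
\begin{enumerate}
\item[(a)] Suppose that $\nu$ has envelope $w$ and $\ip\nu1\ne0$, that $\nu'$ has some envelope, and that $q'\in C^8(S^2)$. If $(\rho',x')$ and $(\rho,x)$ have the same first and second moments, then there is $A\in\Orth(3)$ such that $x'=A\cdot x$ and $q'=A\cdot q$.
\item[(b)] There is an estimator, depending on the data only through the first two empirical moments, that is consistent under~\eqref{eq:wilson} whenever $n/\sigma^4\to\infty$.
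\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that $\gamma=0$ and that $w$ is bounded below by a positive constant on some shell $\{r_1<|z|<r_2\}$. No estimator is consistent, even if it knows $\rho$, $\mu$ and $w$, in any of the following cases:
\begin{enumerate}
\item[(i)] model~\eqref{eq:samples}, with $n=O(\sigma^2)$;
\item[(ii)] model~\eqref{eq:samples}, with some $T_\ell$ singular and $n=O(\sigma^4)$;
\item[(iii)] model~\eqref{eq:cryo}, with $n=O(\sigma^4)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sample}
Suppose that $w$ is separating and that the assumptions of Theorem~\ref{thm:lower} hold. The sample complexity of~\eqref{eq:samples} is $\sigma^2$ if every $T_\ell$ is invertible, and $\sigma^4$ otherwise. The sample complexity of~\eqref{eq:cryo} is $\sigma^4$ for every $C^8$ viewing density.
\end{corollary}

\begin{remark}[Comparison with band-limited signals]
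The two columns of Table~\ref{tab:main} do not conflict. If $\gamma=0$ and $w>0$ on $\B$, the truncation of $\nu$ to finitely many bands and radial functions has a nondegenerate Gaussian law, so it is a generic band-limited signal. The gain comes from letting the number of shells grow with $n/\sigma^{2d}$.
\end{remark}

\begin{remark}[The role of the envelope]
Some asymmetry of $w$ is necessary. Let $\gamma=0$, and let $\mu$ and $w$ be radial. Applying an orthogonal matrix to one band $\ell\ge1$ then preserves the law of $\nu$. For uniform $\rho$, it also preserves the first two moments.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{sec:proof1}
Define
\begin{equation}\label{eq:Q}
G_i^{\ell,\ell'}=\int Y_\ell Y_{\ell'}^\top w_i\,du,\qquad Q_i^{\ell,\ell'}=T_\ell\,G_i^{\ell,\ell'}\,T_{\ell'}^\top .
\end{equation}
If $\nu$ has envelope $w$, then along $N=m^2$,
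\[
\frac1N\sum_{j=1}^N\big(T_\ell Z_{ij}[\ell]\big)\big(T_{\ell'}Z_{ij}[\ell']\big)^*\longrightarrow Q_i^{\ell,\ell'}.
\]
By Lemmas~\ref{lem:cov} and~\ref{lem:moments}, the quantities $Q_i^{\ell,\ell'}$ and $T_\ell S_h[\ell]$, $h\in\mathcal H$, are determined by $M_1$ and are $1$-estimable. They are continuous on each $\Theta_K$. In view of Lemma~\ref{lem:estimator}, both (a) and (b) follow from the next proposition.

\begin{proposition}
Let $w$ be separating, and let every $T_\ell$ be invertible. Suppose that a triple $(\nu',w',T')$ with $T'_0=1$ gives the same quantities $Q_i^{\ell,\ell'}$ and $T_\ell S_h[\ell]$, $h\in\mathcal H$, as $(\nu,w,T)$. Then $\nu'=A\cdot\nu$ and $T'_\ell=T_\ell D^\ell(A)^{-1}$ for some $A\in\Orth(3)$.
\end{proposition}

\begin{proof}
The matrix $\sum_i2^{-i}Q_i^{\ell,\ell}$ is positive definite, so $T'_\ell$ is invertible. Let $U$ be the linear bijection of the polynomials on $S^2$ that sends the entries of $T_\ell Y_\ell$ to those of $T'_\ell Y_\ell$. The equality of the matrices~\eqref{eq:Q} says that
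\[
\int F\tilde F\,w_i\,du=\int(UF)(U\tilde F)\,w'_i\,du
\]
for all polynomials $F,\tilde F$ and all $i$. Hence $U$ extends to a unitary map $L^2(w_*du)\to L^2(w'_*du)$ with $U^*m'_iU=m_i$. Also $U1=1$. Lemma~\ref{lem:spatial} now gives
\[
T_\ell Y_\ell(u)=T'_\ell Y_\ell(\tau(u))\qquad\text{for almost every }u.
\]

For $\ell=1$, this shows that $\tau$ agrees almost everywhere with a linear map $A$. This map preserves $S^2$, so it is orthogonal. For general $\ell$, we obtain $T_\ell=T'_\ell D^\ell(A)$. Therefore $S'_h[\ell]=D^\ell(A)S_h[\ell]$ for every monomial $h$, and $\nu'=A\cdot\nu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cryo} and Theorem~\ref{thm:main}(c)}\label{sec:proof2}
Projection mixes the bands, so the preceding argument does not apply. We instead identify the sphere from the operators $m_i$, and its metric from the operators $B_\beta$.

Write $F_{\beta,h}=B_\beta S_h$. For $\alpha,\beta,\tilde\beta\in\mathcal B$ and $h,\tilde h\in\mathcal H$, consider
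\begin{gather}
\int F_{\beta,h}\,F_{\tilde\beta,\tilde h}\,w_i\,du,\label{eq:s1}\\
\iint F_{\beta,h}(u)\,b_\alpha(u,v)\,F_{\tilde\beta,\tilde h}(v)\,w_i(u)w_{i'}(v)\,du\,dv,\label{eq:s2}\\
\iint b_\alpha(u,v)^2\,w_i(u)w_{i'}(v)\,du\,dv.\label{eq:s3}
\end{gather}
If $\nu$ has envelope $w$, these are the limits along $N=m^2$ of, respectively,
\begin{gather*}
\frac1N\sum_{j\le N}C_\beta(h,h_{ij})\,C_{\tilde\beta}(\overline{h_{ij}},\tilde h),\\
\frac1{N^2}\sum_{j,j'\le N}C_\beta(h,h_{ij})\,C_\alpha(\overline{h_{ij}},h_{i'j'})\,C_{\tilde\beta}(\overline{h_{i'j'}},\tilde h),\\
\frac1{N^2}\sum_{j,j'\le N}C_\alpha(h_{ij},h_{i'j'})\,C_\alpha(\overline{h_{ij}},\overline{h_{i'j'}}).
\end{gather*}
Indeed, each sum pairs $\Gamma_{i,N}$ or $\Gamma_{i,N}\otimes\Gamma_{i',N}$ with a fixed tensor product of the functions $F_{\beta,h}$ and $b_\alpha$. These pairings are continuous, because $C^8(S^2\times S^2)\subset W^4\otimes W^4$.

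By Lemmas~\ref{lem:cov} and~\ref{lem:moments}, the quantities~\eqref{eq:s1}--\eqref{eq:s3} and $\ip\nu1$ are determined by two moments and are $2$-estimable. They are continuous on each $\Theta_K$, since their integrands are continuous functions, depending continuously on $(\nu,q)$ in the uniform norm, multiplied by $w_i$ or $w_i\otimes w_{i'}$. Also $\ip\nu1\ne0$ almost surely, because $\int\mu\ne0$.

Theorem~\ref{thm:cryo} therefore follows from Lemma~\ref{lem:estimator} and the next proposition. So does Theorem~\ref{thm:main}(c), on taking $q\equiv1$ and using Lemma~\ref{lem:moments}(c).

\begin{proposition}
Suppose that $\nu$ has a separating envelope $w$, that $\ip\nu1\neq0$, and that $q\in C^8$. Let $(\nu',w',q')$ be any triple, with $q'$ continuous, that gives the same values to~\eqref{eq:s1}--\eqref{eq:s3} and to $\ip\nu1$. Then $\nu'=A\cdot\nu$ and $q'=A\cdot q$ for some $A\in\Orth(3)$.
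\end{proposition}

\begin{proof}
Let $\mathcal L=L^2(\Omega,w_*du)$, a real Hilbert space. Let $\mathsf B_\alpha F=B_\alpha(w_*F)$ be the Hilbert--Schmidt operator on $\mathcal L$ with kernel $b_\alpha$. Define $\mathcal L'$ and $\mathsf B'_\alpha$ in the same way.

\medskip\noindent\textbf{Step 1: The functions $F_{\beta,h}$ have dense span in $\mathcal L$.}
Let $F\in\mathcal L$ be orthogonal to all of them. Then the $C^8$ function $\phi=B_\beta(w_*F)$ satisfies $\ip\phi{Z_{ij}}=0$ for all $i,j$. Hence
\[
\int\phi^2w_i\,du=\lim_{m\to\infty}\ip{\Gamma_{i,m^2}}{\phi\otimes\phi}=0
\]
for all $i$, and $\phi=0$. This holds for every $\beta$, so $F=0$ by Lemma~\ref{lem:inj}.

\medskip\noindent\textbf{Step 2: A unitary equivalence.}
Sum~\eqref{eq:s1} with the weights $2^{-i}$. By Step 1, the assignment $F_{\beta,h}\mapsto F'_{\beta,h}$ extends to an isometry $U\colon\mathcal L\to\mathcal L'$. The quantities~\eqref{eq:s1}, and the weighted sums of~\eqref{eq:s2} and~\eqref{eq:s3}, give
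\[
U^*m'_iU=m_i,\qquad U^*\mathsf B'_\alpha U=\mathsf B_\alpha,\qquad\|\mathsf B'_\alpha\|_{\rm HS}=\|\mathsf B_\alpha\|_{\rm HS}.
\]
Thus $\mathsf B'_\alpha$ has the same Hilbert--Schmidt norm as its compression to $U\mathcal L$, so it equals that compression. Any $F\in\mathcal L'$ orthogonal to $U\mathcal L$ is then annihilated by every $\mathsf B'_\alpha$. Lemma~\ref{lem:inj}, applied to $q'$ and $w'_*F$, gives $F=0$. Hence $U$ is unitary.

\medskip\noindent\textbf{Step 3: Angles are preserved on observed circles.}
Let $\tau$ and $c$ be given by Lemma~\ref{lem:spatial}. Comparing the kernels of $\mathsf B_\alpha$ and $U^*\mathsf B'_\alpha U$, we find that for almost every $(u,v)\in\Omega\times\Omega$,
\begin{equation}\label{eq:kernel}
\alpha(u\cdot v)\,q(u\wedge v)=c(u)c(v)\,\alpha\big(\tau(u)\cdot\tau(v)\big)\,q'\big(\tau(u)\wedge\tau(v)\big)
\end{equation}
for all $\alpha\in\mathcal B$. The right side is zero if $\tau(u)=\pm\tau(v)$. By density,~\eqref{eq:kernel} holds for all $\alpha\in C_0(-1,1)$. It follows that $\tau(u)\cdot\tau(v)=u\cdot v$ for almost every pair with $q(u\wedge v)>0$.

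Put $\mathcal O=\{q>0\}$. By~\eqref{eq:circles}, for almost every $e\in\mathcal O$, the map $\tau$ preserves the inner product of $\lambda_e\otimes\lambda_e$-almost every pair. For such an $e$, fix a typical pair $v_1,v_2$ on the circle. For $\lambda_e$-almost every $u$, the triples $(v_1,v_2,u)$ and $(\tau(v_1),\tau(v_2),\tau(u))$ have the same Gram matrix, so they satisfy the same linear relation. Therefore $\tau$ agrees $\lambda_e$-almost everywhere with a linear map $A_e\colon e^\perp\to\R^3$.

\medskip\noindent\textbf{Step 4: Common lines.}
For fixed $e$ and uniform $\tilde e$, the point $e\wedge\tilde e$ has law $\lambda_e$. Hence, for almost every $(e,\tilde e)\in\mathcal O^2$, both $A_e$ and $A_{\tilde e}$ equal $\tau$ at $e\wedge\tilde e$. In particular, they agree on the common line of the two planes. Call such a pair compatible.

By Fubini's theorem, there is a compatible pair $e^{(1)}\ne\pm e^{(2)}$, each member of which is compatible with almost every $e\in\mathcal O$. Let $A$ be the linear map on $\R^3$ that extends $A_{e^{(1)}}$ and $A_{e^{(2)}}$. For almost every $e\in\mathcal O$, the plane $e^\perp$ is spanned by its common lines with these two planes, so $A_e$ is the restriction of $A$. Since $\int q(e)\lambda_e\,de$ has positive density on $\Omega$, we get $\tau=A$ almost everywhere on $\Omega$. Then $|Au|=1$ on an open subset of $S^2$, so $A\in\Orth(3)$.

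Apply $A^{-1}$ to the primed triple, so that $\tau$ becomes the identity. By~\eqref{eq:kernel}, for almost every $e\in\mathcal O$ we have $q(e)=c(u)c(v)q'(e)$ for almost all $u,v$ on its circle. So $c$ is almost everywhere constant on that circle. The common lines show that almost all of these constants coincide. Hence $c$ is constant on $\Omega$.

Both sides of~\eqref{eq:kernel} are now continuous, so the identity holds on all of $\Omega\times\Omega$. Every great circle meets $\Omega$ in a nonempty relatively open set, and therefore $q=c^2q'$ on $S^2$. Both are probability densities. Thus $c=\pm1$ and $q'=q$.

\medskip\noindent\textbf{Step 5: Recovery of the signal.}
We have $F_{\beta,h}=U^*F'_{\beta,h}=cF'_{\beta,h}$, that is, $B_\beta(S_h-cS'_h)=0$ for all $\beta$. By Lemma~\ref{lem:inj}, $S_h=cS'_h$ on $\Omega$. If $h$ is a monomial, both sides are polynomials, so they agree on $S^2$. Hence $\nu=c\nu'$. Finally, $\ip\nu1=\ip{\nu'}1\ne0$ gives $c=1$.
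\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof3}
We use the moment expansion of the $\chi^2$-divergence~\cite{BNR,APS} in the following form.

\begin{lemma}\label{lem:chi}
Let $v,v'$ be random elements of a separable Hilbert space, with norms at most $M$ and $\E\|v-v'\|\le\delta$. Let $\varepsilon$ be independent white noise of variance $\sigma^2\ge1$. The $\chi^2$-divergence of the law of $v'+\varepsilon$ from that of $v+\varepsilon$ is at most
\[
C_M\big(\sigma^{-2}\|\E v-\E v'\|^2+\sigma^{-4}\delta^2\big).
\]
\end{lemma}

\begin{proof}
Translate both vectors so that $\E v=0$. Their norms are then at most $2M$. Relative to pure noise, the density of $v+\varepsilon$ is $p(y)=\E_v\exp(\ip yv/\sigma^2-\|v\|^2/2\sigma^2)$. Jensen's inequality gives $p\ge e^{-2M^2}$. So the divergence is at most
\[
e^{2M^2}\,\E_\varepsilon\big(p'(\varepsilon)-p(\varepsilon)\big)^2=e^{2M^2}\sum_{d\ge1}\frac{\|\E v^{\otimes d}-\E v'^{\otimes d}\|^2}{d!\,\sigma^{2d}} .
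\]
For $d\ge2$, the norm in the numerator is at most $d(2M)^{d-1}\delta$.
\end{proof}

For almost every $\nu$, the lemma applies in both models. This is clear in~\eqref{eq:samples}. For~\eqref{eq:cryo}, note that $\hat\nu$ and its first derivatives are Gaussian, with bounded means and variances. By Sobolev's inequality, the maximum of $|\hat\nu|$ on a unit cube has a bounded eighth moment. The Borel--Cantelli lemma gives $|\hat\nu(k)|^2\le C(\nu)(1+|k|)$. Since $f$ is bounded and $\int f(\kappa)^2\kappa^2d\kappa<\infty$, it follows that $\sup_g\|P(g\cdot x)\|<\infty$.

Let $\eta(ru)=\phi(r)Y(u)$, with $0\ne\phi\in C_c^\infty(r_1,r_2)$. Choose the nonzero spherical harmonic $Y$ as follows.
\begin{itemize}
\item In case (i), $Y$ is arbitrary.
\item In case (ii), choose $Y$ with $TY=0$.
\item In case (iii), choose $Y\in H_1$ with $TY=0$ if $T_1$ is singular, and with $TY=u_3$ otherwise. Then $T(\psi*\eta)$ is odd in $z_3$, so its projection vanishes.
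\end{itemize}
Put $x'=x+\psi*\eta$. In cases (ii) and (iii), $x$ and $x'$ have the same first moment. In all three cases, Lemma~\ref{lem:chi} bounds the divergence for one observation by $C(\nu)/n$. The divergence for $n$ observations is therefore at most $e^{C(\nu)}$.

Suppose that $\hat x$ is consistent, and apply it to data generated from $x'$. The divergence bound and the Cauchy--Schwarz inequality give $\dist(\hat x,x)\to0$ in probability. On the other hand, $\eta/\sqrt w\in L^2$, so $\nu+\eta$ and $\nu$ have equivalent laws by the Cameron--Martin theorem. Hence also $\dist(\hat x,x')\to0$ in probability.

It follows that $\|x'\|=\|x\|$ almost surely. But
\[
\|x'\|^2-\|x\|^2=2\ip\nu{\psi*\psi*\eta}+\|\psi*\eta\|^2 .
\]
This Gaussian variable has positive variance, because $\ip\eta{\psi*\psi*\eta}>0$ and $w>0$ on the support of $\eta$. This is a contradiction.\qed

\section{Algorithm and error analysis}\label{sec:alg}

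We now make Theorem~\ref{thm:main}(b) constructive for the first $L\ge1$ bands. The algorithm marches in frequency, as in~\cite{BEKKS}. It recovers the distribution directly from the sample mean, and then recovers the signal linearly.

\subsection{Signal model}
In this section we consider~\eqref{eq:samples} under~\eqref{eq:wilson}, and assume that
\begin{equation}\label{eq:decay}
C^{-1}(1+\kappa)^{-s}\le f(\kappa)\le C(1+\kappa)^{-s}\qquad\text{for some }s>3/2 .
\end{equation}
The screened Coulomb potential $e^{-|z|}/|z|$ satisfies this with $s=2$. In place of separation, we assume a \emph{rank condition} on the first $I$ windows:
\begin{equation}\label{eq:rank}
\begin{gathered}
G_1^{1,1},\ldots,G_I^{1,1}\ \text{span the symmetric $3\times3$ matrices},\\
G_1^{\ell,0},\ldots,G_I^{\ell,0}\ \text{span }\R^{2\ell+1}\quad\text{for }2\le\ell\le L.
\end{gathered}
\end{equation}
Here $G_i^{\ell,0}=w_i[\ell]$, and $G_i^{1,1}$ is an invertible linear image of $(w_i[0],w_i[2])$. These coefficients can be perturbed freely, because the $\chi_i^2$ are linearly independent. So if $I\ge\max(6,2L+1)$, condition~\eqref{eq:rank} holds for an open dense set of positive envelopes in $C^1(\B)$.

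\subsubsection{Filters}
Fourier inversion of $h_{ij}$ shows that, for $Y\in H_\ell$, the Fourier transform of $\Phi_{h_{ij},Y}$ is a fixed constant times
\[
|k|^{-1}\,Y(k/|k|)\,\big(\hat\zeta_{ij}(|k|)-(-1)^\ell\hat\zeta_{ij}(-|k|)\big).
\]
Dividing by $f$ defines vector-valued filters $\Psi_{ij}^\ell\in L^2$ with $\ip x{\Psi^\ell_{ij}}=Z_{ij}[\ell]$. By Plancherel's theorem and~\eqref{eq:decay},
\begin{equation}\label{eq:filter}
\Big\|\sum_{j\le N}a_j\Psi^\ell_{ij}\Big\|_{L^2}\le C\Big\|\sum_{j\le N}a_j\zeta_{ij}\Big\|_{W^s(\R)}\le CN^s\|a\|_2 .
\end{equation}

\subsubsection{Radial truncation}
Consider the Dirichlet eigenfunctions of the ball $2\B$ of degree $\ell$ and radial index at most $N$. Let $E_{\ell,N}\subset L^2(\B)$ be the span of their restrictions to $\B$, and let $\Pi_{\ell,N}$ be the orthogonal projection onto it. This space is rotation invariant and has dimension at most $(2\ell+1)N$.

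\begin{lemma}\label{lem:approx}
For fixed $\ell$, we have $\E\|x_{[\ell]}-\psi*\Pi_{\ell,N}\nu\|^2\le CN^{1-2s}$.
\end{lemma}

\begin{proof}
Let $\Pi_\ell$ be the projection of $L^2(\B)$ onto band $\ell$. For $\Psi\in L^2(\R^3)$, multiply $\psi*\Psi\in W^s$ by a smooth radial cutoff that equals one on $\B$ and is supported inside $2\B$. The result lies in the domain of $(-\Delta)^{s/2}$ for the Dirichlet Laplacian, with norm at most $C\|\Psi\|$. The eigenvalues of radial index greater than $N$ are at least $N^2/C$. Hence
\[
\|(\Pi_\ell-\Pi_{\ell,N})(\psi*\Psi)|_\B\|\le CN^{-s}\|\Psi\|.
\]
By duality, $\phi\mapsto\psi*(\Pi_\ell-\Pi_{\ell,N})\phi$ has operator norm $O(N^{-s})$.

Split $\Pi_\ell-\Pi_{\ell,N}$ into the projections $\Pi_{\ell,2^{m+1}N}-\Pi_{\ell,2^mN}$, $m\ge0$, which have rank $O(2^mN)$. The squared Hilbert--Schmidt norm of the above operator is then at most $C\sum_m(2^mN)^{1-2s}$. The lemma follows, since $\E\,\nu\otimes\nu$ is a bounded operator on $L^2(\B)$.
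\end{proof}

Let $R_N$ be the orthogonal projection of $L^2(\R^3)$ onto $\bigoplus_{\ell\le L}\psi*E_{\ell,N}$. It commutes with rotations.

\subsection{Algorithm}
By Euler's identity, every element of $H_\ell$ is a sum of products of elements of $H_1$ and $H_{\ell-1}$. Fix a linear map $\mathcal C_\ell$ such that $\mathcal C_\ell(Y_1(u)Y_{\ell-1}(u)^\top)=Y_\ell(u)$ for all $u$. It can be taken to be a multiple of the Clebsch--Gordan projection.

\begin{algorithm}[h]
\caption{Joint recovery of volume and distribution from the first moment}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} the sample mean $\bar y$, and $n$, $\sigma$, $\psi$, $L$, $I$.
\State Set $N=\lceil(n/\sigma^2)^{1/(2s)}\rceil$ and $z_{ij}^\ell=\ip{\bar y}{\Psi_{ij}^\ell}$ for $i\le I$, $j\le N$, $\ell\le L$.
\State Set $\hat Q_i^{\ell,\ell'}=\operatorname{Re}\frac1N\sum_{j\le N}\big(z_{ij}^\ell(z_{ij}^{\ell'})^*-\frac{\sigma^2}n\int\Psi_{ij}^\ell(\Psi_{ij}^{\ell'})^*\big)$.
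\State Solve $\Tr(X\hat Q_i^{1,1})=3\hat Q_i^{0,0}$, $i\le I$, for a symmetric matrix $X$ by least squares.
\State Set $\hat T_0=1$ and $\hat T_1=X^{-1/2}$.
\For{$\ell=2:L$}
\State Set $\hat G_i=\mathcal C_\ell\big(\hat T_1^{-1}\hat Q_i^{1,\ell-1}\hat T_{\ell-1}^{-\top}\big)$ for $i\le I$.
\State Solve $\hat T_\ell\hat G_i=\hat Q_i^{\ell,0}$, $i\le I$, for $\hat T_\ell$ by least squares.
\EndFor
\State Obtain $\hat x$ by applying $\hat T_\ell^{-1}$ to band $\ell$ of $R_N\bar y$, for each $\ell\le L$.
\State \Return $\hat x,\hat T_0,\ldots,\hat T_L$ (or zero, if a step is undefined).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Assume~\eqref{eq:decay} and~\eqref{eq:rank}, and let $T_1,\ldots,T_L$ be invertible. There is $A\in\Orth(3)$ such that, as $n/\sigma^2\to\infty$, the output of Algorithm~\ref{alg:main} satisfies
\[
\|\hat x-A\cdot x_{\le L}\|+\max_{\ell\le L}\|\hat T_\ell-T_\ell D^\ell(A)^{-1}\|=O_{\mathbb P}\big((\sigma^2/n)^{1/(4s)}\big).
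\]
The implied constants depend on $L$, on the windows and on the signal model. They depend on $\rho$ only through $\max_{\ell\le L}\|T_\ell^{-1}\|$.
\end{theorem}

\begin{proof}
We first run lines 4--9 on the exact matrices~\eqref{eq:Q}.

\medskip\noindent\textbf{Base case.}
Since $|Y_1|^2=3$, we have $\Tr G_i^{1,1}=3G_i^{0,0}$. So $X=(T_1T_1^\top)^{-1}$ solves the system in line 4, and~\eqref{eq:rank} gives that system full column rank. Thus $\hat T_1=T_1A^{-1}$ for some $A\in\Orth(3)$. Replace $(T_\ell,w,x)$ by $(T_\ell D^\ell(A)^{-1},A\cdot w,A\cdot x)$. This preserves~\eqref{eq:Q},~\eqref{eq:rank} and $Tx$, so we may assume that $\hat T_1=T_1$.

\medskip\noindent\textbf{Induction step.}
If $\hat T_{\ell-1}=T_{\ell-1}$, then $\hat G_i=\mathcal C_\ell(G_i^{1,\ell-1})=G_i^{\ell,0}$. By~\eqref{eq:rank}, the system in line 8 has full column rank, and its solution is $T_\ell$.

Since all the systems have full column rank, lines 4--9 define a smooth function of $\hat Q$ near the exact matrices. Its Lipschitz constant is uniform when $(T_\ell)_{\ell\le L}$ ranges over a compact set of invertible matrices.

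\medskip\noindent\textbf{Error in $\hat Q$.}
Condition on the rotations, and let $T^{(n)}$ be the averaging operator of their empirical distribution. Then $z_{ij}^\ell$ is $T_\ell^{(n)}Z_{ij}[\ell]$ plus independent Gaussian noise. By~\eqref{eq:filter}, the joint covariance of this noise has norm $O(N^{2s}\sigma^2/n)=O(1)$.

Line 3 subtracts the contribution of the noise to the mean. By Lemma~\ref{lem:cov}, the conditional mean of $\hat Q_i^{\ell,\ell'}$ is therefore $T^{(n)}_\ell G_i^{\ell,\ell'}(T^{(n)}_{\ell'})^\top+O(N^{-1/2})$. By~\eqref{eq:bessel} and~\eqref{eq:var}, its conditional variance is $O(1/N)$. Finally, $T_\ell^{(n)}-T_\ell=O_{\mathbb P}(n^{-1/2})$. So $\hat Q$, and hence each $\hat T_\ell$, has error $O_{\mathbb P}(N^{-1/2})$.

\medskip\noindent\textbf{Error in $\hat x$.}
The function $R_N\bar y$ equals $T^{(n)}R_Nx$ plus noise of norm $O_{\mathbb P}(\sqrt{N\sigma^2/n})=O_{\mathbb P}(N^{1/2-s})$. By Lemma~\ref{lem:approx}, $\|R_Nx-x_{\le L}\|=O_{\mathbb P}(N^{1/2-s})$ as well. Since $s>1$, the total error is $O_{\mathbb P}(N^{-1/2})$.
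\end{proof}

\begin{remark}[Point atoms]
Gaussianity is not essential for the marching. Let $\nu=\sum_pc_p\delta_{r_pu_p}$ be a finite sum of atoms at distinct radii in $(0,1)$, as in~\cite{BKKMS}. In~\eqref{eq:FH}, $V_\ell\zeta_{ij}(r_p)\to0$ as $j\to\infty$, and the cross terms $e^{2\pi\iota j(r_p-r_{p'})}$ average to zero. So the first moment again determines~\eqref{eq:Q}, with $w_i\,du$ replaced by $\sum_pc_p^2\chi_i(r_p)^2\delta_{u_p}/(4\pi r_p^2)$. If~\eqref{eq:rank} holds for these measures and $T_1,\ldots,T_L$ are invertible, lines 4--9 recover them up to $\Orth(3)$.
\end{remark}

\subsection{Optimality of the rate}
The rate in Theorem~\ref{thm:rate} is slow. The next theorem shows that this is a property of the problem.

\begin{theorem}\label{thm:ratelower}
Assume~\eqref{eq:decay}. Suppose that $\gamma=0$, that $\inf_\B w>0$, and that $\rho$ has a density bounded below by a positive constant. Put
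\[
\delta_*=\min\big\{(\sigma^2/n)^{1/(4s)},\ \sigma^2/\sqrt n\big\}.
\]
There is $c_0>0$ such that the following holds whenever $n/\sigma^2$ is large enough. For some probability density $\rho'$ with $\|\rho'-\rho\|_\infty\le\delta_*$, every estimator, even one that knows $\mu$ and $w$, satisfies
\[
\mathbb P\big(\dist(\hat x,x_{\le L})\ge c_0\delta_*\big)\ge1/3
\]
under $\rho$ or under $\rho'$.
\end{theorem}

If $n\le\sigma^4$, the first term attains the minimum. In that range, and under the assumptions of both theorems, the sample mean gives the best rate obtainable from the full data.

\begin{proof}
Let $N$ be as in Algorithm~\ref{alg:main}, and let $\delta=a\delta_*$ for a small constant $a>0$. Then $\delta^2N\le2a^2$. Define
\[
\rho'(g)=\rho(g)-\frac{3\delta}{1+\delta}\Tr\big(T_1^\top D^1(g)\big),\qquad\nu'=\nu+\delta\,\Pi_{1,N}\nu .
\]
For small $a$, $\rho'$ is a probability density within $\delta_*$ of $\rho$. It has $T'_1=T_1/(1+\delta)$ and $T'_\ell=T_\ell$ for $\ell\ne1$.

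Write $\nu=\mu+\sqrt w\,\xi$, with $\xi$ standard white noise. Passing to $\nu'$ changes $\xi$ by an affine map of finitely many coordinates. Its shift has norm $O(\delta)$, and its linear part differs from the identity by $O(\delta\sqrt N)$ in Frobenius norm. The Kullback--Leibler divergence between the laws of $\nu'$ and $\nu$ is therefore $O(a^2)$. For small $a$, their total variation distance is at most $0.1$.

Put $\eta=x_{[1]}-\psi*\Pi_{1,N}\nu$, so that $x'=x+\delta(x_{[1]}-\eta)$. We have $x_{[1]}\neq0$ almost surely. By Lemma~\ref{lem:approx}, there is a constant $M$ such that, with probability at least $0.9$,
\[
\|x\|\le M,\qquad\|x_{[1]}\|\ge1/M,\qquad\|\eta\|\le MN^{1/2-s}.
\]
On this event, for large $N$,
\[
\dist(x'_{\le L},x_{\le L})\ge\|x'_{[1]}\|-\|x_{[1]}\|\ge\delta/(2M).
\]

The first moments differ by $T'x'-Tx=-\delta(1+\delta)^{-1}T\eta$. The rotations $g\sim\rho$ and $g'\sim\rho'$ can be coupled so that $\E\|g\cdot x-g'\cdot x'\|\le C\delta$. On the same event, Lemma~\ref{lem:chi} shows that $n$ times the divergence for one observation is at most
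\[
C\big(n\sigma^{-2}\delta^2N^{1-2s}+n\sigma^{-4}\delta^2\big)\le3Ca^2 .
\]

For small $a$, the two experiments can thus be coupled so that, with probability at least $0.8$, the datasets coincide and the targets are at least $\delta/(2M)$ apart. The two probabilities of an error of at least $\delta/(4M)$ then sum to at least $0.8$. Replacing the law of $\nu'$ by that of $\nu$ lowers this sum by at most $0.1$. This proves the theorem, with $c_0=a/(4M)$.
\end{proof}

\section{Toward efficient algorithms for cryo-EM?}\label{sec:outlook}
Theorem~\ref{thm:cryo} provides neither a convergence rate nor an efficient estimator. Its proof does suggest a procedure: whiten the Gram matrices~\eqref{eq:s1}, diagonalize them jointly to locate directions on the sphere, and read the angles between these directions from~\eqref{eq:s2}. Whether a finite version of this procedure is stable remains open.

Two limitations deserve emphasis. First, all of our results use a growing number of shells and a known atom profile. The form factor governs how quickly new shells rise above the noise, so we expect much slower convergence for Gaussian atoms than under~\eqref{eq:decay}. Second, we have not tracked the dependence of the constants on $L$. The theorems identify the exponent of $\sigma$, but they do not say at what resolution the improvement becomes visible in experimental data.

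\begin{thebibliography}{99}

\bibitem{ABLPSS} E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon, and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Trans. Inform. Theory}, 65, 2019.

\bibitem{APS} E.~Abbe, J.~M. Pereira, and A.~Singer. Estimation in the group action channel. In \emph{IEEE International Symposium on Information Theory}, 2018.

\bibitem{BBEKKS} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.

\bibitem{BBKNPW} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.

\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2, 2019.

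\bibitem{BE} T.~Bendory and D.~Edidin. The sample complexity of sparse multireference alignment and single-particle cryo-electron microscopy. \emph{SIAM J. Math. Data Sci.}, 6, 2024.

\bibitem{BEKK} T.~Bendory, D.~Edidin, J.~Katz, and S.~Kreymer. Orbit recovery for spherical functions. Preprint, 2025.

\bibitem{BEKKS} T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable orbit recovery over $\SO(3)$ from the non-uniform second moment. arXiv:2602.20590, 2026.

\bibitem{BKKMS} T.~Bendory, Y.~Khoo, J.~Kileel, O.~Mickelin, and A.~Singer. Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms. \emph{Proc. Natl. Acad. Sci. USA}, 120, 2023.

\bibitem{GS} M.~A. Gilles and A.~Singer. A molecular prior distribution for Bayesian inference based on Wilson statistics. \emph{Comput. Methods Programs Biomed.}, 221, 2022. arXiv:2202.09388.

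\bibitem{GH} A.~Gloter and M.~Hoffmann. Estimation of the Hurst parameter from discrete noisy data. \emph{Ann. Statist.}, 35, 2007.

\bibitem{Kam} Z.~Kam. The reconstruction of structure from electron micrographs of randomly oriented particles. \emph{J. Theoret. Biol.}, 82, 1980.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KMSX} J.~Kileel, O.~Mickelin, A.~Singer, and S.~Xu. Two datasets are better than one: method of double moments for 3-D reconstruction in cryo-EM. arXiv:2511.07438, 2025.

\bibitem{MM} P.~Malliavin and M.~E. Mancino. Fourier series method for measurement of multivariate volatilities. \emph{Finance Stoch.}, 6, 2002.

\bibitem{PC} D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. \emph{IEEE Trans. Signal Process.}, 49, 2001.

\bibitem{SKKLS} N.~Sharon, J.~Kileel, Y.~Khoo, B.~Landa, and A.~Singer. Method of moments for 3-D single particle ab initio modeling with non-uniform distribution of viewing angles. \emph{Inverse Problems}, 36, 2020.

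\bibitem{Singer} A.~Singer. Wilson statistics: derivation, generalization and applications to electron cryomicroscopy. \emph{Acta Crystallogr. A}, 77, 2021.

\bibitem{vH} M.~van Heel. Angular reconstitution: a posteriori assignment of projection directions for 3D reconstruction. \emph{Ultramicroscopy}, 21, 1987.

\bibitem{Wilson} A.~J.~C. Wilson. Determination of absolute from relative X-ray intensity data. \emph{Nature}, 150, 1942.

\end{thebibliography}

\end{document}
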